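# Efficient No-Swap-Regret Learning in Convex Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gordon, Greenwald, Marks and Zinkevich showed how to minimize regret against transformations built from finitely many features. To reach correlated equilibrium they use one feature per corner of the feasible region, so a single play can take time exponential in the dimension $d$. We give an algorithm that uses no features, competes with all transformations, and takes $\mathrm{poly}(d,1/\epsilon)$ time per play. If the loss vectors lie within distance $\delta$ of an $r$-dimensional subspace, its average swap regret is at most $\epsilon$ after
$$\exp\big(O\big((1+\sqrt r+\delta/\epsilon)\log^5(d/\epsilon)\big)\big)$$
rounds. The forecaster inside the algorithm is optimal on every ellipsoid of losses, up to the logarithms in the exponent. As a consequence, correlated equilibria of convex games can be computed to inverse-polynomial accuracy in time $\exp(\tilde O(\sqrt d))$. We also show that with concave payoffs, reaching that level of swap regret can require $2^{\Omega(d)}$ rounds.

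## 1 Introduction

An agent in a repeated convex game picks an action from a convex set $A\subset\mathbb R^d$ and pays a loss that is linear in the action. It has low *swap regret* if no rule of the form "play $\phi(a)$ wherever I played $a$" would have helped much. When all agents have low swap regret, their empirical play is an approximate correlated equilibrium. We ask how many rounds this takes, and how much computation per round.

The main theorem of Gordon et al. [1] handles any set $\Phi$ of transformations $\phi(a)=CB(a)$, where $B$ is a fixed continuous feature function. It combines a no-external-regret learner for the matrices $C$ with a fixed-point computation. Later work removed the need for both subroutines and improved the rates [2, 3, 4, 5]. These guarantees still grow with the number of features, or with the norm of $\phi$ in a kernel space. For correlated equilibrium, [1] needs as many features as $A$ has corners.

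Two other approaches handle all transformations. Discretization reaches average regret $\epsilon$ in $(1/\epsilon)^{O(d)}$ rounds [6]. Averaging over many time scales takes $\exp(\tilde O(1/\epsilon))$ rounds [7, 8]. Fishelson and Mohri [9] obtain the latter horizon for calibrated forecasting, and sharp forecasting bounds are known when $d$ is large in terms of $\epsilon$ [10]. At accuracy $\epsilon=1/d$, both approaches are exponential in $d$. A polynomial horizon is impossible: [11] proves a lower bound of $\exp(\Omega(\min\{d^{1/14},\epsilon^{-1/6}\}))$.

Our algorithm has no swap regret, runs in polynomial time per play, and has horizon $\exp(\tilde O(\sqrt r+\delta/\epsilon))$. The choice $r=d$, $\delta=0$ gives a subexponential horizon on every feasible region, and $r=0$, $\delta=1$ recovers $\exp(\tilde O(1/\epsilon))$. The general bound is stronger than these two cases together. If the losses lie within $r^{-1/2}$ of an $r$-dimensional subspace for every $r$, either case alone gives $\exp(\tilde O(1/\epsilon))$ in high dimension. The general bound gives $\exp(\tilde O(1/\sqrt\epsilon))$.

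Several ingredients come from earlier work. Best responding to calibrated forecasts is due to Foster and Vohra [12]. Trees of time scales come from [7, 8]. Building a forecast from past averages, and replaying it with mirrored weights, is the idea of [9]. Steering toward a fictitious loss sequence follows [13, 4, 5]. To these we add a feedback step, which tilts the replay weights so that slow time scales cancel the errors of fast ones. The square root enters as a ratio of trace to Frobenius norm, much as it does in short-step interior point methods.

## 2 Online convex programming

In round $t$ the agent chooses $a_t\in A$, observes a loss vector $l_t\in L$, and pays $l_t\cdot a_t$. The vector $l_t$ may depend on everything before round $t$, but not on the agent's random choices in that round. For a set $\Phi$ of maps from $A$ to itself, the **$\Phi$-regret** is
$$\rho_T^\Phi=\sup_{\phi\in\Phi}\sum_{t=1}^T l_t\cdot(a_t-\phi(a_t)).$$
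**Swap regret** $\rho_T^{\rm SWAP}$ allows all maps, so it bounds every $\Phi$-regret. It refers to the actions actually played.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. We assume that $A$ is convex and compact with diameter at most 1, and that
$$|l|\le1,\qquad |l-Pl|\le\delta\qquad\text{for all }l\in L.\tag{1}$$
Here $\delta\in[0,1]$ is known, and $P$ is the orthogonal projection onto a known subspace $V$ of dimension $r$. One can always take $V=\mathbb R^d$ and $\delta=0$. For $\epsilon\in(0,1/2]$, put
$$\kappa=1+\sqrt r+\delta/\epsilon .$$

A **forecaster** announces a vector $\hat l_t$ before seeing $l_t$. Its **calibration error** is
$$\mathrm{Cal}_T=\sum_{\hat l}\Big|\sum_{t:\hat l_t=\hat l}(l_t-\hat l)\Big|.$$
Suppose the agent answers each forecast $\hat l$ with a fixed minimizer of $\hat l\cdot a$ over $A$. Then $\hat l_t\cdot(a_t-\phi(a_t))\le0$ for every $\phi$. Grouping the rounds by forecast gives
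$$\rho_T^{\rm SWAP}\le\mathrm{Cal}_T.\tag{2}$$

Running times count real arithmetic operations, square roots and random draws.

## 3 Algorithm

Let $K$, and then $R_0$, be sufficiently large absolute constants. Set
$$R=\max\{R_0,\lceil(d/\epsilon)^2\rceil\},\quad \lambda=\ln R,\quad \tau=10^{-7}/\lambda^2,\quad g=\tau/8,$$
$$J=\lceil K\kappa\lambda^4\rceil,\quad \eta=\epsilon^2/J,\quad q=R^{-20},\quad H=R^{60},\quad T_0=H^{2J+2}.$$
Since $\kappa\le3\sqrt R$, we have $J\le R$ and $\eta\ge R^{-2}$.

We represent a loss vector $l$ by the **item** $(1,l/2)$, with coordinates numbered from 0. Items lie in the set
$$Y=\{(1,\omega):|P\omega|\le1/2,\ |\omega-P\omega|\le\delta/2\},$$
which has diameter at most 2 and is easy to project onto.

### 3.1 From sorting to regret

We first solve an easier problem, in which the item is seen before the forecast is chosen. A **sorter** maintains bins with fixed labels $z_i\in Y$. For any $y\in Y$ it proposes a distribution $p(y)$ over its existing bins. Its state changes only when an item is **filed**. Sec. 3.2 constructs the sorter below, and Appendix A analyzes it.

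**Lemma 1** *There is a sorter that uses at most $T_0/R^2$ bins while filing $T_0$ items. Filing an item and sampling from $p(y)$ each take $\mathrm{poly}(R)$ time. For adaptively chosen items $y_1,\dots,y_{T_0}$, with probability at least $1-1/R$,*
$$\sum_i\Big|\sum_t p_t(i)(y_t-z_i)\Big|=O(\epsilon T_0),$$
*where $p_t$ is the proposal for $y_t$ just before it is filed.*

The learner runs this sorter on fictitious items. Each bin carries a vector $u_i$ in the unit ball, initially zero. Round $t$ proceeds as follows.

1. Start from $y^1=(1,0)$. For $k=1,\dots,R^2$, sample $i^k\sim p(y^k)$, and let $y^{k+1}$ be the projection of $y^k+u_{i^k}/R$ onto $Y$.
2. Choose $k\le R^2$ uniformly, and set $i_t=i^k$ and $y_t^*=y^k$. Forecast the loss vector represented by $z_{i_t}$, and play its best response.
3. Observe $y_t=(1,l_t/2)$. Add $(y_t-y_t^*)/R$ to $u_{i_t}$, and project it onto the unit ball. File $y_t^*$.

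Projected gradient ascent with step $1/R$ and gradients $v_k$, on a set of diameter at most 2, has external regret at most $2R+\sum_k|v_k|^2/(2R)$ [14]. Applied to step 1, this gives $\mathbb E[u_{i_t}\cdot(y_t-y_t^*)]\le3/R$, where $u_{i_t}$ is taken before its update. Applied to each bin in step 3, it then gives
$$\mathbb E\sum_i\Big|\sum_{t:i_t=i}(y_t-y_t^*)\Big|\le 2R\cdot\frac{T_0}{R^2}+\frac{2T_0}{R}+\frac{3T_0}R .$$

Given the past and $y_t^*$, the bin $i_t$ has law $p_t=p(y_t^*)$. So the vectors $\big((1[i_t=i]-p_t(i))(y_t^*-z_i)\big)_i$ are martingale differences with second moment at most 4. By Cauchy–Schwarz over the bins,
$$\mathbb E\sum_i\Big|\sum_t(1[i_t=i]-p_t(i))(y_t^*-z_i)\Big|\le\sqrt{T_0/R^2}\sqrt{4T_0}=2T_0/R.$$

Adding these two bounds to Lemma 1, applied to the items $y_t^*$, yields $\mathbb E\,\mathrm{Cal}_{T_0}=O(\epsilon T_0)$. We restart every $T_0$ rounds. Calibration error is subadditive, and an unfinished run contributes $O(T_0)$, so $\mathbb E\,\mathrm{Cal}_T=O(\epsilon T)$ for all $T\ge T_0/\epsilon$. Finally, $\log T_0=O(\kappa\lambda^5)$. Dividing $\epsilon$ by a constant and using Eq. 2 gives our main result.

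**Theorem 2** *There is an absolute constant $K_0$ with the following property. For every convex compact $A\subset\mathbb R^d$ of diameter at most 1, every $L$ satisfying Eq. 1, and every $\epsilon\in(0,1/2]$, there is an algorithm with*
$$\mathbb E\,\rho_T^{\rm SWAP}\le\mathbb E\,\mathrm{Cal}_T\le\epsilon T\qquad\text{for all }T\ge\exp\big(K_0(1+\sqrt r+\delta/\epsilon)\log^5(d/\epsilon)\big).$$
*Each play takes $\mathrm{poly}(d,1/\epsilon)$ time and at most one linear optimization over $A$.*

The same bound therefore holds for all sets $\Phi$ at once. Running phases of doubling length, with $\epsilon$ decreasing slowly to zero, gives expected swap regret $o(T)$.

### 3.2 The sorter

Each label will be a convex combination of past averages, one per time scale. The bin later receives future items at the same time scales, with weights tilted to cancel its accumulated error.

**Nodes.** The sorter is a tree, grown as items arrive. Each node has a capacity $n$, a positive definite matrix $G$, and a deposit $z\in\mathbb R^{d+1}$. The root has $n=T_0$, $G=\eta I$ and $z=0$.

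A node is a *leaf* if it has depth $J$ or if coordinate 0 of its deposit, $z^{(0)}$, equals 1. A node is *full* once it has received $n$ items. The bins are the full leaves with $z^{(0)}=1$, labelled by their deposits, and one *spare* bin labelled $(1,0)$.

For a measure $\pi$ on $Y$, write $m(\pi)=\int y\,d\pi$ and $\Sigma(\pi)=\int yy^{\rm T}d\pi$. We identify an item with its point mass. At a non-leaf node, let $c=G_{00}$, let $o$ be column 0 of $G$ divided by $c$, and put
$$s=\sqrt{gc},\qquad \alpha=\min\{s,1-z^{(0)}\},\qquad S(\pi)=s^2G^{-1/2}\Sigma(\pi)G^{-1/2}.$$

**Filing.** A non-leaf node divides its items among a *main line* and *side lines*. The main line is cut into consecutive *blocks* of $n/H$ items, and each block into $R^7$ equal *batches*.

At the start of each batch, the node draws a list of matrices called *tests*, specified below, and opens a side line for each. An item $y$ *trips* the test $W$ if $\langle W,S(y)\rangle>\tau\|W\|_F$. It joins the side line of the first current test that it trips, or the main line if it trips none. Side lines are cut into consecutive *groups* of $n/H^2$ items.

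Each block or group is passed, item by item on arrival, to its own child of that capacity. Let $\beta_b$ be the empirical distribution of a full block $b$, and define the past averages
$$\mu_1=o,\qquad \mu_{b+1}=(1-q)\mu_b+q\beta_b .$$
The child of block $b$ has matrix $G+s^2\Sigma(\mu_b)$ and deposit $z+\alpha m(\mu_b)$. The child of a group has matrix $G-\frac c2oo^{\rm T}$ and deposit $z$.

**Walks.** At a full node with $\bar b\ge1$ full blocks, let $\bar\beta$ be the average of the $\beta_b$, and define the future averages
$$\nu_{\bar b}=0,\qquad \nu_{b-1}=(1-q)\nu_b+q\beta_b.$$

A *walk* from a full node $v$ picks a uniformly random item $x$ of $v$ and follows it downward, by *main steps* and *side steps*, to a leaf. It *aborts* instead of taking a step if the next child is not full, or if $x$ is in a main line with fewer than $q^{-2}$ full blocks.

Set $N_0=I$. If step $j$ is a side step, set $N_{j+1}=N_j$. If it is a main step into block $b$, use the data of the node being left to set
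$$N_{j+1}=N_j\big(I-s^2\Sigma(\nu_b)G^{-1}\big),\qquad \Lambda_j=s^2N_j\Sigma(\mu_b+\nu_b+\bar\beta)N_j^{\rm T}.$$
For all other $j$, let $\Lambda_j=0$. The *error* of the walk is
$$e_v(x)=\sum_{\text{main steps }j}\alpha N_j\big(m(\mu_b)-m(\nu_b)\big).\tag{3}$$

Consider a node that is filling block $b'$. A *look-back* at this node picks $b<b'$ with probability $q(1-q)^{b'-b-1}$, and runs a walk from the child of block $b$. With the remaining probability the look-back is empty. It uses only data already seen.

**Tests.** The first test in a list is the sum of $S(y)$ over the items already in the current block. Then come $R^{20}$ independent samples of $G^{-1/2}\Lambda_jG^{-1/2}$. Each uses the node's own $G$, a fresh look-back, and a uniform $j\in\{0,\dots,J-1\}$. An empty look-back gives the zero matrix.

**Proposals.** Trace the route that $y$ would take through the existing nodes if it were filed. Consider a node where it would join the main line. For a look-back there that selects child $v$ and item $x$, define the *tilt*
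$$h=s\,y^{\rm T}G^{-1}e_v(x),$$
and let $[h]$ be $h$ clipped to $[-1,1]$. The item $y$ *offers* weight $\alpha\Pr(x)(1+[h])$ to $x$, where $\Pr(x)$ is the look-back probability. This weight is credited to the bin where the walk ends, or to the spare bin if the walk does not end at a bin.

Let $w(y)$ be the resulting measure on bins. The values $\alpha$ along a route sum to at most 1, so its mass $|w(y)|$ is at most 2. We define $p(y)$ by rejection sampling. A trial picks one of these nodes with probability $\alpha$, runs a look-back, and accepts its bin with probability $(1+[h])/2$. It rejects if no node is picked or the look-back is empty. After $R$ rejections we return the spare bin.

## 4 Loss sets

Theorem 2 applies to any problem once the loss set is put in the form of Eq. 1.

**Corollary 3** *Expected average swap regret $\epsilon$ is achievable after*

*(a) $\exp(O(\sqrt d\log^5(d/\epsilon)))$ rounds, for any convex compact $A$ and any $L$ with $|l\cdot(a-a')|\le1$ for all $l\in L$ and $a,a'\in A$;*

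*(b) $\exp(O(\epsilon^{-1/(1+2\gamma)}\log^5(d/\epsilon)))$ rounds, in the setting of Sec. 2, if for each $r\ge1$ the set $L$ lies within $r^{-\gamma}$ of a known subspace of dimension at most $r$.*

For (a), John's theorem gives coordinates on the span of $A-A$ in which $|l|\le1$ and $A$ has diameter at most $\sqrt d$. Rescale $A$ and use accuracy $\epsilon/\sqrt d$. For (b), take $r=\lceil\epsilon^{-2/(1+2\gamma)}\rceil$.

The next result, proved in Appendix B, shows how close these bounds are to optimal. Like the lower bounds of [7, 8, 11], it uses a randomly labelled tree.

**Proposition 4** *Let $k\ge1$, $D=512k^2$ and $T\le2^k$.*

*(a) If $A\subset\mathbb R^D$ is a ball of diameter 1 and $L$ is the unit ball, every algorithm has expected swap regret $\Omega(T/D)$ on some loss sequence.*

*(b) If $L$ contains a $D$-dimensional ball of radius $\sigma$ about the origin, every forecaster has expected calibration error $\Omega(\sigma T/k)$ on some loss sequence.*

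By (a), the $\sqrt d$ in Corollary 3 is necessary once $\epsilon$ is below a small multiple of $1/d$.

Part (b) covers every ellipsoid. Let $L$ have semi-axes $1\ge\sigma_1\ge\dots\ge\sigma_d$, put $\sigma_{d+1}=0$, and let
$$\kappa^*=\min_{0\le r\le d}\,(1+\sqrt r+\sigma_{r+1}/\epsilon).$$
If $\kappa^*$ is large, then $r=\lfloor(\kappa^*)^2/16\rfloor$ satisfies $\sigma_{r+1}\ge\epsilon\kappa^*/2$. Apply (b) with $k$ a small constant multiple of $\kappa^*$. Together with Theorem 2, this shows that the logarithm of the optimal calibration horizon lies between $\Omega(\kappa^*)$ and $O(\kappa^*\log^5(d/\epsilon))$.

## 5 Equilibria and Regret

A distribution over joint actions is an **$\epsilon$-correlated equilibrium** if no player can gain more than $\epsilon$ in expectation by transforming its own action. For the empirical distribution of play, a player's largest gain equals its average swap regret.

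### 5.1 Repeated games

Consider $n$ players with multilinear payoffs. Suppose their feasible regions have dimension at most $d$ and diameter at most 1, and their payoff gradients have norm at most 1. Let each run the algorithm with accuracy $\epsilon\gamma/n$. Swap regret is nonnegative, so Markov's inequality and a union bound give the following.

**Corollary 5** *After $T=\exp(O(\sqrt d\log^5(nd/(\epsilon\gamma))))$ rounds, the empirical distribution is an $\epsilon$-correlated equilibrium with probability at least $1-\gamma$. The total number of operations, gradient evaluations and linear optimizations obeys a bound of the same form.*

On a polytope the best responses can be taken to be corners, so this is also an $\epsilon$-correlated equilibrium of the corner game of [1]. For example, apply it to the sequence form of a perfect-recall extensive-form game with $d$ nodes and payoffs in $[0,1]$. It computes a normal-form correlated equilibrium to accuracy $1/\mathrm{poly}(d)$ in time $\exp(\tilde O(\sqrt d))$.

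### 5.2 Convex games with concave payoffs

The theorem of [1] extends to concave payoffs, that is, to convex losses $f_t$. Swap regret is then $\sup_\phi\sum_t\big(f_t(a_t)-f_t(\phi(a_t))\big)$. No subexponential horizon extends to this setting, as we prove in Appendix C.

**Proposition 6** *There is a constant $c_0>0$ such that the following holds for all large $d$ and all $T\le2^{c_0d}$. On a $d$-dimensional cube of diameter 1, every algorithm has expected swap regret $\Omega(T/d^5)$ on some sequence of 1-Lipschitz convex losses.*

## 6 Discussion

For linear losses, the feature representation of [1] can be dropped while keeping polynomial time per play. The horizon then depends on the square root of the dimension, and improves further when the losses are nearly low-dimensional.

The result has limits. The polynomial has a very large degree, and the space used is subexponential rather than polynomial. We have not optimized the power of the logarithm, and discretization [6] remains better when $\log(1/\epsilon)\gg d^{1/8}$. For a small feature set, the $\sqrt T$ rates of [3, 4, 5] remain better. For $\delta>0$, we have proved optimality for calibration but not for swap regret.

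Corollary 5 complements recent hardness results. Finding a correlated equilibrium of a polytope game with a prescribed polynomial support size is PPAD-hard at exponentially small accuracy, and conditionally so at inverse-polynomial accuracy [15]. We do not know whether an offline algorithm can beat the exponent $\sqrt d$.

## A Proof of Lemma 1

We show that errors stay small (A.2), that tilts rarely need clipping (A.3), and that almost every item reaches a bin (A.4). Then we add up the weights (A.5).

Except when we discuss the sampling of tests, the tree is held fixed and probabilities refer to a walk or look-back. At each step we first reveal whether the walk takes a main step. If it does, its block $b$ is uniform over at least $q^{-2}$ full blocks, and $\mathbb E_b$ averages over this choice. All quantities are frozen once the walk ends.

Call a nonnegative process *tame* if each step multiplies it by at most $1+1/(2R)$ in conditional expectation. A walk has at most $J\le R$ steps. By the maximal inequality for supermartingales, a tame process reaches $t$ times its initial value with probability at most $2/t$.

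### A.1 The geometry of a node

Write $G=c\,oo^{\rm T}+\mathrm{diag}(0,\Gamma)$. For $y\in Y$, put $\xi(y)=s\Gamma^{-1/2}(y-o)$, dropping coordinate 0 of $y-o$. Let $\xi(\pi)=\int\xi\,d\pi$ and $Q(\pi)=\int\xi\xi^{\rm T}d\pi$.

For items $y,y'$ we have $y^{\rm T}G^{-1}y'=1/c+(y-o)^{\rm T}\Gamma^{-1}(y'-o)$. So, in a suitable orthonormal basis, $S(y)$ is the outer product of $(\sqrt g,\xi(y))$ with itself. For a probability measure $\pi$ it follows that
$$\|S(\pi)\|_F^2=g^2+2g|\xi(\pi)|^2+\|Q(\pi)\|_F^2.\tag{4}$$

A side step halves $c$ and preserves $o$ and $\Gamma$. A main step multiplies $c$ by $1+g$. With $g'=g/(1+g)$ and $\mu=\mu_b$, taking a Schur complement shows that it produces
$$o'=o+g'(m(\mu)-o),$$
$$\Gamma'=\Gamma^{1/2}\big(I+Q(\mu)-g'\xi(\mu)\xi(\mu)^{\rm T}\big)\Gamma^{1/2}\succeq\Gamma^{1/2}\big(I+\tfrac12Q(\mu)\big)\Gamma^{1/2}.\tag{5}$$
Hence $o\in Y$ and $\Gamma\succeq\eta I$ at every node, and $\|S(y)\|_F\le g+4s^2/\eta$.

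A test can therefore be tripped only if $s^2>\frac74g\eta$, so $s^2$ never falls below $g\eta/2$. A main step with $s\ge1$ leads to a leaf. Thus every non-leaf node satisfies
$$R^{-3}\le s^2\le2,\qquad\|S(y)\|_F\le R^3\quad\text{for all }y\in Y.\tag{6}$$

Within a full block, let $W_i$ be the sum of the first $i$ batch averages of $S$. The first test ensures that
$$\|W_i\|_F^2\le\|W_{i-1}\|_F^2+2\tau\|W_{i-1}\|_F+R^6.$$
By induction, $\|W_i\|_F\le i\tau+R^3\sqrt i$. Taking $i=R^7$ gives $\|S(\beta_b)\|_F\le2\tau$. Since $\|S(o)\|_F=g$, we get
$$\|S(\pi)\|_F\le2\tau\qquad\text{for }\pi\in\{o,\beta_b,\mu_b,\nu_b,\bar\beta\}.\tag{7}$$

**Lemma 7** *Let $f$ be a linear map from measures to a Euclidean space, with $|f|\le F$ at $o$ and at every $\beta_b$. For $\pi\in\{\mu,\nu\}$,*
$$\mathbb E_bf(\pi_b)=f(\bar\beta)+O(qF),\qquad \mathbb E_b\langle f(\beta_b),f(\pi_b)\rangle=\mathbb E_b|f(\pi_b)|^2+O(qF^2).$$
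*Moreover, $\mathbb E_b|f(\mu_b)|^2=\mathbb E_b|f(\nu_b)|^2+O(qF^2)$.*

PROOF: We have $f(\mu_{b+1})-f(\mu_b)=q(f(\beta_b)-f(\mu_b))$, and hence
$$|f(\mu_{b+1})|^2-|f(\mu_b)|^2=2q\langle f(\mu_b),f(\beta_b)-f(\mu_b)\rangle+O(q^2F^2).$$
Sum each identity over $b$ and divide by $q\bar b\ge1/q$. This proves the first two claims for $\mu$, and reversing time proves them for $\nu$.

The sums $\sum_b\langle f(\beta_b),f(\mu_b)\rangle$ and $\sum_b\langle f(\beta_b),f(\nu_b)\rangle$ give the same weight to each pair of blocks. They differ only by the terms containing $f(o)$, which total at most $F^2/q$. The last claim follows. □

### A.2 Errors stay small

Let $G_j$ be the matrix of the node reached after $j$ steps of a walk from $v$, and let $X_j=G_0^{-1/2}N_jG_j^{1/2}$.

**Lemma 8** *We have $\Pr(\max_j\|X_j\|>2)\le R^{-15}$. Also,*
$$|\mathbb E\,G_0^{-1/2}e_v|=O(qJ),\qquad\mathbb E|G_0^{-1/2}e_v|^2=O(J).$$

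PROOF: Let $k=\lceil15\lambda\rceil$. We show that $\mathrm{tr}\,(X_jX_j^{\rm T})^k$ is tame. A side step decreases $G$, so it cannot increase this trace.

For a main step, write $S_\mu=S(\mu_b)$ and $S_\nu=S(\nu_b)$. Then
$$X_{j+1}X_{j+1}^{\rm T}=X_j(I-S_\nu)(I+S_\mu)(I-S_\nu)X_j^{\rm T}.$$
We have $-S_\mu S_\nu-S_\nu S_\mu\preceq\frac14S_\mu+4S_\nu S_\mu S_\nu$. By Eq. 7, also $S_\nu^2+5S_\nu S_\mu S_\nu\preceq\frac14S_\nu$. So the product between $X_j$ and $X_j^{\rm T}$ is at most $I+Z$, where $Z=(5S_\mu-7S_\nu)/4$.

Now $Z^2\preceq13\tau(S_\mu+S_\nu)$, $k\|Z\|\le1$ and $13k\tau\le1/4$. Therefore
$$(I+Z)^k\preceq I+kZ+k^2Z^2\preceq I+\tfrac{3k}2(S_\mu-S_\nu).$$
By Lemma 7, $\mathbb E_b(I+Z)^k\preceq(1+O(kq))I$.

The Lieb–Thirring inequality [16] states that $\mathrm{tr}\,(M_1M_2)^k\le\mathrm{tr}(M_1^kM_2^k)$ for positive semidefinite $M_1,M_2$. Applying it to $I+Z$ and $X_j^{\rm T}X_j$ proves tameness. Consequently
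$$\Pr(\max_j\|X_j\|\ge t)\le2(d+1)t^{-2k}.$$
This gives the first claim, and also $\mathbb E\max_j\|X_j\|^2=O(1)$.

For the measures in Eq. 7, $m(\pi)m(\pi)^{\rm T}\preceq\Sigma(\pi)$ implies $|sG^{-1/2}m(\pi)|\le1$. So the $j$th term of $G_0^{-1/2}e_v$ in Eq. 3 has norm at most $2\|X_j\|$. By Lemma 7, its conditional mean has norm $O(q)\|X_j\|$. Summing the means, and using orthogonality of the centered terms, gives the other two claims. □

### A.3 Tilts rarely need clipping

Fix a non-leaf node $u$, a full block of $u$ with child $v$, and an item $y\in Y$. A subscript $u$ marks the data of $u$. A walk from $v$ defines a tilt $h$ and matrices $W_j=G_u^{-1/2}\Lambda_jG_u^{-1/2}$.

**Lemma 9** $\Pr(|h|>1)\le\Pr(y\text{ trips some }W_j\text{ at }u)+O(R^{-15})$.

PROOF: Put $\theta=s_uG_u^{-1}y$ and $\theta_j=N_j^{\rm T}\theta$. Then $h$ is the sum over main steps of
$$\zeta_j=\alpha\,\theta_j\cdot(m(\mu_b)-m(\nu_b)).$$
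Let $v_j=\mathbb E_b\zeta_j^2$. We stop the processes below as soon as $\|X_j\|>2$. By Eqs. 6 and 7, $|G_0^{1/2}\theta|^2\le2R^3$. Before stopping, the vector $\varphi=G_j^{1/2}\theta_j=X_j^{\rm T}G_0^{1/2}\theta$ thus has $|\varphi|^2\le8R^3$.

*Step 1: variance uses up energy.* At a main step, let $f(\pi)=S(\pi)\varphi$. Since $G_j^{1/2}\theta_{j+1}=\varphi-f(\nu_b)$,
$$s^2\theta_{j+1}^{\rm T}\Sigma(\beta_b)\theta_{j+1}\le\varphi^{\rm T}S(\beta_b)\varphi-2\langle f(\beta_b),f(\nu_b)\rangle+2\tau|f(\nu_b)|^2.$$
By Lemma 7, the last two terms average to at most
$$-\tfrac12\mathbb E_b\big(|f(\mu_b)|^2+|f(\nu_b)|^2\big)+O(qR^3).$$

Column 0 of $G_j^{1/2}$, divided by $\sqrt c$, is a unit vector. Its inner product with $f(\pi)$ is $s\sqrt g\,\theta_j\cdot m(\pi)$. Hence $\zeta_j^2\le\frac2g(|f(\mu_b)|^2+|f(\nu_b)|^2)$, and so
$$\mathbb E_b\,\theta_{j+1}^{\rm T}\Sigma(\beta_b)\theta_{j+1}\le\theta_j^{\rm T}\Sigma(\bar\beta)\theta_j-\frac{g\,v_j}{4s^2}+O(R^{-14}).\tag{8}$$

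*Step 2: total variance.* Call a main step *quiet* if $s^2\theta_j^{\rm T}\Sigma(\bar\beta)\theta_j\le48\tau^2$. This is decided before $b$ is revealed. Let $\mathcal V_j$ be the sum of $v_i$ over quiet steps $i<j$, and let
$$U_j=\tau^2+\mathbb E[(\theta_j\cdot x)^2\mid\text{first }j\text{ steps}].$$

Revealing more of the walk, with $\theta_j$ unchanged, preserves $U_j$ in expectation. Once a main step is announced, its value is $\bar U=\tau^2+\theta_j^{\rm T}\Sigma(\bar\beta)\theta_j$. At a quiet step $s^2\bar U\le50\tau^2$, so Eq. 8 gives
$$\mathbb E_bU_{j+1}\le\bar U\Big(1-\frac{v_j}{1600\tau}+O(R^{-13})\Big).$$
At other main steps the same holds without the $v_j$ term. Thus $U_j\exp(\mathcal V_j/(1600\tau))$ is tame.

We have $U_j\ge\tau^2$, and Eqs. 6 and 7 give $U_0\le2R^7\tau^2$. Except with probability $O(R^{-15})$, then, $\mathcal V_j\le36000\,\tau\lambda$ for all $j$.

*Step 3: concentration.* We use the standard argument for Freedman's inequality. Let $t=16\lambda$, so that $10\tau t\le1$. Lemma 7 gives $|\mathbb E_b\zeta_j|=O(qR^{3/2})$. Since $e^a\le1+a+a^2$ for $a\le1$, the process
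$$\exp\Big(t\sum_{\text{quiet }i<j}\min\{\zeta_i,10\tau\}-t^2\mathcal V_j\Big)$$
is tame. Also $t^2\cdot36000\,\tau\lambda\le\lambda$. So the sum in the exponent exceeds 1 with probability $O(R^{-15})$. The same holds with $-\zeta_i$ in place of $\zeta_i$.

*Step 4: the tests.* Suppose $\max_j\|X_j\|\le2$ and $y$ trips no $W_j$. Since $G_0\preceq2G_u$, Eq. 7 gives $\|W_j\|_F\le2\cdot4\cdot6\tau$. At every main step, therefore,
$$s^2\theta_j^{\rm T}\Sigma(\mu_b+\nu_b+\bar\beta)\theta_j=\langle W_j,S_u(y)\rangle\le48\tau^2.$$
So every main step is quiet and has $|\zeta_j|\le10\tau$. The two sums of Step 3 then equal $h$ and $-h$. Lemma 8 completes the proof. □

We now use the net theorem of [17]. For a set system of VC dimension $D$, an independent sample of size at least
$$\max\Big\{\frac4\gamma\log_2\frac2{\gamma'},\ \frac{8D}\gamma\log_2\frac{13}\gamma\Big\}$$
meets every set of probability greater than $\gamma$, except with probability $\gamma'$.

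After nonzero tests are scaled to unit norm, the tests tripped by a given $y$ form a halfspace. So $D\le(d+1)^2+1$, and we may take $\gamma=R^{-16}$ and $\gamma'=2^{-R^3}$. Fewer than $2^{R^2}$ lists are drawn. With probability at least $1-1/R$, every list is a net for all $y\in Y$ simultaneously, which covers adaptive choices of items. Assume this from now on.

A main-line item then trips some $W_j$ of a look-back with probability at most $J\gamma\le R^{-15}$. Set $h=0$ for an empty look-back. Lemma 9 gives $\Pr(|h|>1)=O(R^{-15})$. Lemma 8 and $|G_0^{1/2}\theta|^2\le2R^3$ give $\mathbb Eh^2=O(R^4)$ and $|\mathbb Eh|=O(R^{-17})$. By Cauchy–Schwarz, every main-line item at every node satisfies
$$\mathbb E\big|h-[h]\big|=O(R^{-5}),\qquad\big|\mathbb E\,[h]\big|=O(R^{-5}).\tag{9}$$

### A.4 Almost every item reaches a bin

**Lemma 10** *The walk from the root ends at a bin with probability $1-O(R^{-5})$.*

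PROOF: Each side line has at most one unfinished group. So the probability of aborting at any one node is at most
$$\frac{q^{-2}}H+\frac{(HR^7+1)(R^{20}+1)}{H^2}\le2R^{-20}.$$
It remains to show that the walk is unlikely to take $J$ steps.

*Step 1: a potential.* Let
$$\Psi_j=\tau+\mathbb E[(x-o_j)^{\rm T}\Gamma_j^{-1}(x-o_j)\mid\text{first }j\text{ steps}].$$
Then $\Psi_j\ge\tau$ and $\Psi_0\le R^3\tau$. Only main steps change $o$ and $\Gamma$. Once a main step is announced, the potential has value $\bar\Psi=\tau+\mathrm{tr}\,Q(\bar\beta)/s^2$.

Write $\xi=\xi(y)$, $\xi_\mu=\xi(\mu_b)$ and $Q_\mu=Q(\mu_b)$. By Eq. 5 and $(I+Q_\mu/2)^{-1}\preceq I-Q_\mu/3$,
$$\begin{aligned}s^2(y-o')^{\rm T}\Gamma'^{-1}(y-o')&\le(\xi-g'\xi_\mu)^{\rm T}(I-Q_\mu/3)(\xi-g'\xi_\mu)\\&\le|\xi|^2-2g'\xi\cdot\xi_\mu+2g'^2|\xi_\mu|^2-\tfrac16\xi^{\rm T}Q_\mu\xi .\end{aligned}$$

Average over $y\sim\beta_b$ and over $b$, and apply Lemma 7 to $\xi(\cdot)$ and $Q(\cdot)$. Since $2g'(1-g')\ge g/3$, Eq. 4 bounds the average of the last three terms by $-\frac16(\mathbb E_b\|S(\mu_b)\|_F^2-g^2)+O(q)$.

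Put $F=\|S(\bar\beta)\|_F$, which is at least $g$. Jensen's inequality and Lemma 7 now give
$$s^2\,\mathbb E_b\Psi_{j+1}\le s^2\bar\Psi-\tfrac16(F^2-g^2)+O(q).\tag{10}$$

*Step 2: side steps force progress.* All items of a side line trip the same test, so every distribution on them has $\|S\|_F>\tau$. The side step halves $s^2$ and decreases $G$, so the norm exceeds $\tau/2$ at the child. Each later main step increases $s$ and, by Eq. 7, increases $G$ by a factor of at most $1+2\tau$.

Call a main step *tight* if it is among the first $\lfloor1/(4\tau)\rfloor$ steps of a run of main steps that follows a side step. At a tight step $F\ge\tau/4=2g$, so the term subtracted in Eq. 10 is at least $F^2/8$.

*Step 3: the size of the progress.* Call a main step *small* if $s^2\le\tau/(\kappa J)$. Let $\Pi$ be the orthogonal projection onto $\Gamma^{-1/2}V$. Then $\mathrm{tr}(\Pi Q(\bar\beta))\le\sqrt rF$.

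The component of $y-o$ orthogonal to $V$ has norm at most $\delta$, and $\Gamma\succeq\eta I$. So at a small step
$$\mathrm{tr}((I-\Pi)Q(\bar\beta))\le s^2\delta^2/\eta=s^2J(\delta/\epsilon)^2\le\kappa\tau .$$
At a small tight step, it follows that $s^2\bar\Psi\le\kappa F+\kappa\tau+\tau\le9\kappa F$. The relative decrease in Eq. 10 is then at least $F/(72\kappa)\ge\tau/(288\kappa)$. At every main step, the relative effect of the $O(q)$ term is $O(R^{-16})$.

If $n_j$ counts the small tight steps so far, $\Psi_j\exp(n_j\tau/(288\kappa))$ is therefore tame. Except with probability $2R^{-5}$, there are $O(\kappa\lambda/\tau)$ small tight steps.

The deposits along a route total at most 1, and each main step except possibly the last deposits $s$. So at most $1+\sqrt{\kappa J/\tau}$ main steps are not small.

*Step 4: counting.* By Eq. 6, a run of side steps has length $O(\lambda)$, and a run of main steps has length $O(\lambda/\tau)$. A side run and the main run after it thus contain $O(\lambda)$ steps per tight step. The initial main run and a final side run add $O(\lambda/\tau)$ steps. The length of the walk is therefore
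$$O\big(\kappa\lambda^2/\tau+\lambda\sqrt{\kappa J/\tau}\big)=O\big((1+\sqrt K)\kappa\lambda^4\big),$$
with an implied constant independent of $K$. For large $K$ this is less than $J$. □

### A.5 Adding up

Call a filed item *good* if its walk from the root ends at a bin, and *bad* otherwise. By Lemma 10 there are $O(R^{-5}T_0)$ bad items. Each item makes offers of total weight at most 2, and receives offers of total weight at most 2.

Fix a good item $x$ whose bin has label $z$. Consider first the unclipped offers made to $x$ from full blocks. At a main step from $u$ to $v$ on its route, the weighted sum of the offering items is
$$\alpha m(\nu_b)+\alpha s\,\Sigma(\nu_b)G^{-1}e_v(x).$$
Either $\alpha=s$, or $v$ is a leaf and $e_v(x)=0$. By Eq. 3, this sum therefore equals $\alpha m(\mu_b)-e_u(x)+e_v(x)$. At a side step $e_u(x)=e_v(x)$.

The total over the route telescopes to $z-e$, where $e=e_{\rm root}(x)$. Coordinate 0 shows that the total weight is $1-e^{(0)}$. So the weighted sum of $y-z$ is $e^{(0)}z-e$, which has norm at most $3|e|$. By Lemma 8, these norms sum over $x$ to $O(T_0\sqrt{\eta J})=O(\epsilon T_0)$.

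The actual offers differ from those just counted in three ways:

- They are clipped.
- They include offers to bad items.
- They include offers from unfinished blocks, whose items are bad.

By Eq. 9 and Lemma 10, each difference has total weight $O(R^{-5}T_0)$. So the bound of Lemma 1 holds with $w(y_t)$ in place of $p_t$.

To pass to $p_t$, let $b_u$ be the block that $y$ joins at a node $u$ where it enters the main line. By Eq. 9,
$$|w(y)|=\sum_u\alpha_u\big(1-(1-q)^{b_u-1}+O(R^{-5})\big).$$
For a good item, $\sum_u\alpha_u=1$ and all these nodes are full. At a full node of capacity $n$, the terms $(1-q)^{b_u-1}$ sum over its main-line items to at most $n/(Hq)=nR^{-40}$. Nodes of equal depth hold disjoint sets of items. Hence $\sum_t\big|1-|w(y_t)|\big|=O(R^{-5}T_0)$.

Rejection sampling gives
$$\|p(y)-w(y)\|_1\le\big|1-|w(y)|\big|+2\big(1-\tfrac12|w(y)|\big)^R\le5\big|1-|w(y)|\big|+2(3/4)^R.$$
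Replacing $w$ by $p$ thus adds only $O(R^{-5}T_0)$ to the error, which proves the error bound.

Every leaf has capacity at least $H^2$, so there are at most $1+T_0/H^2\le T_0/R^2$ bins.

For the running time, each node has $\mathrm{poly}(R)$ children. It stores their item counts and the first two moments of its blocks, and computes the moments of the $\nu_b$ when it becomes full. A walk is sampled by descending with probabilities proportional to the counts. Filing and sampling each visit at most $J$ nodes along a route and run $\mathrm{poly}(R)$ walks. Cholesky factors can replace matrix square roots without changing any test or tilt. Both operations therefore take $\mathrm{poly}(R)$ time. □

## B Proof of Proposition 4

Both lower bounds use the following setup. Identify the rounds, in order, with the first $T$ leaves of a binary tree of depth $k$. Give each non-root node an independent uniform label from $\{1,\dots,M\}$. The loss in a round depends only on the labels along the path to its leaf. A bound in expectation over the labels implies the same bound for some fixed labelling.

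If an action is played $n$ times in all, with $2^i\le n<2^{i+1}$, call its $\lceil2^{i-4}\rceil$th play its *checkpoint*. At least $15/16$ of its plays occur at or after the checkpoint.

**Lemma 11** *Suppose each round $t$ has an event $E_t$ whose probability, given $a_t$ and the earlier rounds, is at most $1/128$. Call an action lucky if $E_t$ holds at its checkpoint $t$. In expectation, at least $T/2$ rounds use unlucky actions.*

PROOF: On the $j$th play of an action, place a stake equal to the sum of $2^{i+1}$ over all $i\ge0$ with $\lceil2^{i-4}\rceil=j$. The stake is known when the action is chosen. An action played $n$ times carries total stake at most $64n$. So the expected stake on rounds where $E_t$ holds is at most $T/2$. The stake at an action's checkpoint exceeds its number of plays, which proves the claim. □

Take $M=512k$, so that $D=kM$. Let $y_t\in\{0,1\}^{k\times M}$ mark, in row $j$, the label of the depth-$j$ node on the path to $t$.

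The leaves from $t$ onward are covered by $t$ itself and by the right siblings of the nodes on its path. These nodes number at most two per depth, and their labels are unseen before round $t$. Let $f_t$ be the sum of the indicator vectors of their (depth, label) pairs. Then $f_t\ge0$, $|f_t|\le2\sqrt k$, and $f_t\cdot y_{t'}\ge1$ for all $t'\ge t$.

Write $a^+$ for the coordinatewise positive part of $a$. Let $E_t$ be the event $f_t\cdot a_t^+>\|a_t^+\|_1/(2k)$. The left side has conditional mean at most $2\|a_t^+\|_1/M$. By Markov's inequality, $E_t$ has conditional probability at most $1/128$.

Let $a$ be unlucky with checkpoint $t$, and let $\bar y$ be the average of $y_{t'}$ over its plays. The vector $f=f_t-\mathbf 1/(2k)$ satisfies
$$f\cdot a^+\le0,\qquad f\cdot\bar y\ge\tfrac{15}{16}-\tfrac12,\qquad|f|=O(\sqrt k).$$
Since $\bar y\ge0$, for every $\gamma\ge0$ we get
$$|\bar y-\gamma a|\ge|\bar y-\gamma a^+|=\Omega(1/\sqrt k).\tag{11}$$

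For (a), take $l_t=-y_t/\sqrt k$. We may take $A$ to be the unit ball, which changes the regret by a factor of 2. Swapping $a$ for $\bar y/|\bar y|$ gains, per play,
$$\frac{|\bar y|-a\cdot\bar y}{\sqrt k}\ge\frac{\big|\bar y-|\bar y|a\big|^2}{2|\bar y|\sqrt k}=\Omega(1/k^2),$$
by Eq. 11 and $|\bar y|\le\sqrt k$.

For (b), take $l_t=\sigma y_t/\sqrt k$ and treat forecasts as actions. In the definition of $E_t$ and in Eq. 11, use their projections onto the span of the ball. An unlucky forecast then has error $\Omega(\sigma/k)$ per play. Lemma 11 completes both parts. □

## C Proof of Proposition 6

Use the tree of Appendix B with $M=4096$, and identify each round $t$ with its leaf in $\{0,1\}^k$. An action is a pair
$$(x,w)\in[0,1]^k\times[0,1]^{k\times2\times M}.$$
We take $k=\lfloor d/(2M+1)\rfloor$, and the losses ignore any remaining coordinates. They will force $x$ to reveal when the action is played, and $w$ to predict the labels met at those times.

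Fix a smooth $\psi:[0,1]\to[0,1]$ that equals 1 on $[0,1/4]$ and 0 on $[1/2,1]$. Define $F_t(x)\in[0,1]^{k\times2\times M}$ as follows. For each depth $j$, row $(j,t_j)$ has the entry
$$\prod_{i<j}\psi(|x_i-t_i|)$$
at the label of the depth-$j$ node on the path to $t$. All other entries are zero. The loss is
$$f_t(x,w)=K_1k^2|x-t|^2+|w-F_t(x)|^2.$$

The Hessian of the second term is a positive semidefinite matrix plus an $x$-block of operator norm $O(k^2)$. So $f_t$ is convex for a large constant $K_1\ge512$. It is $O(k^3)$-Lipschitz.

Given $x$, let $v$ be the longest bit string with $|x_i-v_i|\le1/4$ at all its positions. The *cells* of $x$ are the siblings of the non-root nodes on the path to $v$, together with the two children of $v$, or $v$ itself if it is a leaf. The cells partition the leaves.

A cell $I$ determines a row, by its depth and last bit, and distinct cells have distinct rows. By the choice of $\psi$, row $I$ of $F_t(x)$ is the indicator of the label of $I$ if $t\in I$, and is zero otherwise.

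Call a cell *fresh* at round $t$ if it contains no earlier round. Its label is then unseen. For the action $(x,w)$ played at $t$, let $E_t$ be the event
$$\sum_{\text{fresh }I}w_I(\text{label of }I)>\frac1{32}\sum_{\text{cells }I}\|w_I\|_1 .$$
By Markov's inequality, its conditional probability is at most $32/M=1/128$.

Let $(x,w)$ be unlucky. Let $\bar t$ and $\bar F$ be the averages of the bit vectors $t$ and of $F_t(x)$ over its plays. If $|x-\bar t|>1/16$, then swapping to $(\bar t,0)$ gains at least $K_1k^2/256-k\ge1$ per play.

Otherwise, the definition of $v$ implies that each cell holds at most $13/16$ of the plays, unless the cell is $v$ itself. Every play from the checkpoint onward lies in a cell that is fresh at the checkpoint, or in the cell containing the checkpoint. If that cell is the leaf $v$, it too is fresh. So the fresh cells hold at least $15/16-13/16=1/8$ of the plays.

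The cell rows of $\bar F$ have total mass 1. With $\Delta=\|w-\bar F\|_1$, the failure of $E_t$ at the checkpoint therefore gives
$$\tfrac18-\Delta\le\tfrac1{32}(1+\Delta),$$
so $\Delta\ge1/11$. Swapping to $(x,\bar F)$ gains $|w-\bar F|^2=\Omega(1/k)$ per play.

By Lemma 11, the expected swap regret is $\Omega(T/k)$. Rescaling to diameter 1 and Lipschitz constant 1 divides it by $O(k^{7/2})$, which leaves $\Omega(T/d^5)$. □
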